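# NECKLACES OF DISCS DECIDE THE COMPLEXITY OF RATE–DISTORTION DICTIONARY SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A codec family has one rate–distortion curve, however many operating points are sampled from it. We ask for which curves the best dictionary of $k$ sampled points can be computed efficiently. This is discrete $k$-means with the candidate centers confined to a fixed curve, and we classify its complexity for every polygonal frontier. A *necklace* is a chain of discs, each tangent to the curve twice, in which consecutive discs touch on the curve and no disc covers another contact point. If necklaces have bounded length, selection is solvable in polynomial time. Otherwise it is strongly NP-complete and W[1]-hard in $k$. Every frontier with rational vertices and rational edge lengths is easy. Yet there is a hard frontier with eight edges, convex except at one vertex, on which necklaces follow an irrational rotation. Easy and hard frontiers both occur arbitrarily close to any frontier, including a straight one.

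## 1 INTRODUCTION

Suppose that a deployment may keep $k$ out of $M$ trained codecs. Each codec is a point of the distortion–rate plane, and each request is served by the nearest codec that was kept. The authors of [1] pose this selection problem and observe that a bend in the frontier defeats the one-dimensional clustering recurrence. They optimize a surrogate instead, and show that it is exact when the frontier is straight.

In this setting the curve comes before the instance. An architecture and a dataset determine the curve, further training adds candidates to it, and traffic supplies the requests. So it is natural to fix the curve and ask whether the true objective can be optimized efficiently for all candidates on it and all requests. **Which frontiers are easy?**

One might expect the answer to depend on how much the curve bends. One might also expect every fixed polygon to be easy, since it consists of a constant number of one-dimensional pieces. Both expectations are wrong.

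**The idea: follow the tangent discs.** Two distant parts of the curve compete for a request when a disc around that request touches both. At either contact, a second disc on the other side of the curve may touch a third part, and so on. Such a chain can return to the same edge many times, at a new place each time. The short pieces of curve that it visits behave like consecutive rows of a two-dimensional grid. We show that this is the only way in which a polygonal frontier can be hard.

**Contributions.**

1. **A complete dichotomy.** On a fixed polygonal frontier, selection is polynomial if necklace lengths are bounded and strongly NP-complete otherwise (Theorem 1). The algorithm respects the spacing constraints of [1], and the hardness proof does not use them.
2. **Two tests for tractability.** A frontier is easy if it has at most one inflection, or if it has rational vertices and commensurable edge lengths (Proposition 1).
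3. **One small hard curve.** We construct a hard frontier with eight edges and two inflections (Theorem 2). It can be arbitrarily flat, and both regimes are dense (Corollary 1).

**Related Work.** Polynomial algorithms are known for $k$-means with centers on a line [2], for $k$-center with centers on two lines in certain configurations [3], and for $k$-center when the clients themselves form a Pareto front [4]. Dynamic programs over Delaunay triangulations solve related problems in convex position [5, 6]. Unrestricted planar $k$-means is NP-hard [7]. We know of no earlier classification by the curve that carries the centers.

The closest complexity results are those of Cohen-Addad, de Mesmay, Rotenberg and Roytman [8]. Using the Voronoi separators of Marx and Pilipczuk [9], they solve planar discrete $k$-means with exponent $O(\sqrt k)$. Their matching planar lower bound needs penalties and spreads the candidates over a grid. In higher dimensions they place clients near the centers of spheres almost bitangent to the moment curve, which is a precedent for our discs. Bai, Fomin and Xu [10] treat unrestricted centers. Like them, we state running-time lower bounds as implications for Clique.

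We borrow inclusion–exclusion over Delaunay complexes [11, 12], Marx's Grid Tiling problem [13], and Laguerre coordinates for lines and circles [14]. The dynamics of other chains of tangent circles is studied in [15].

## 2 Selection on a Fixed Frontier

A *frontier* $\Gamma$ is a polygonal chain with real algebraic vertices along which distortion strictly increases and rate strictly decreases. Its edges are $e_1,\dots,e_s$, with forward unit directions $T_1,\dots,T_s$. We absorb the normalization of [1] into the coordinates and keep it fixed, so distances are Euclidean. Any two forward chords of $\Gamma$ make an acute angle. This gives the following ordering property.

> **(O)** For distinct $p,p'\in\Gamma$, the points of $\Gamma$ strictly between them lie in the open disc with diameter $pp'$. The points before or after both lie outside the closed disc.

**Problem 1** ($\mathrm{Select}(\Gamma)$)**.** The input lists candidates $P_0,\dots,P_{M-1}$ in order along $\Gamma$, each specified by its rational distortion. It also gives rational requests $Q_1,\dots,Q_N$ in the plane, weights $w_n\ge0$, a size $k$, and bounds $\delta_{\min},\delta_{\max}$. A dictionary $\mathcal D$ consists of $k$ *atoms* chosen from $P_1,\dots,P_{M-2}$. It is feasible if consecutive points of $\mathcal D\cup\{P_0,P_{M-1}\}$ are at a distance in $[\delta_{\min},\delta_{\max}]$. The task is to minimize

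$$L_{\rm true}(\mathcal D)=\sum_{n=1}^N w_n\min_{P\in\mathcal D}|Q_n-P|^2$$

over feasible dictionaries. The decision version compares the minimum with a rational threshold.

All candidates have coordinates in a fixed number field, so the decision version is in NP. Discs are closed unless we say otherwise.

**Lemma 1** (Bitangent discs)**.** *Let $i<j$.*

*(a) Suppose that a disc is tangent to the lines of $e_i$ and $e_j$ at distinct points $\xi\in e_i$ and $\xi'\in e_j$. Then the lines cross at a point $O$, and*

$$\xi=O-\tau T_i,\qquad \xi'=O+\tau T_j\qquad\text{for some }\tau>0.$$

*This disc, written $B_{ij}(\tau)$, is $B_{ij}(1)$ scaled by $\tau$ about $O$. It lies above both lines if $e_j$ has the larger slope, and below both otherwise. The arc-length positions of $\xi$ and $\xi'$ on $\Gamma$ have a constant sum $\kappa_{ij}$.*

*(b) For $S\subseteq\Gamma$, let $J_{ij}(S)$ be the set of $\tau$ for which the contacts lie in $e_i$ and $e_j$ and the interior of $B_{ij}(\tau)$ misses $S$. Then $J_{ij}(S)$ is an interval, possibly empty.*

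*Proof.* (a) The reflection exchanging $\xi$ and $\xi'$ exchanges the two tangent lines. Both $T_i$ and $T_j$ have a positive component along $\xi'-\xi$, so it sends $T_i$ to $-T_j$. Hence $\xi'-\xi=\tau(T_i+T_j)$ with $\tau>0$. Also $T_i\ne T_j$, since a chord is not a tangent. Put $O=\xi+\tau T_i$. The disc is inscribed in the angle $\xi O\xi'$, and the remaining claims follow.

(b) Let $\tau_1<\tau<\tau_2$ with $\tau_1,\tau_2\in J_{ij}(S)$, and suppose that $p\in S$ is interior to $B_{ij}(\tau)$. Then $p$ is interior to the convex hull of the other two discs, but to neither disc. So it lies in the trapezoid spanned by their four contacts. By tangency $p\notin e_i\cup e_j$, so $p$ lies on $\Gamma$ strictly between the contacts of $B_{ij}(\tau_1)$. By (O), it is in their open diametral disc. It is also on their chord or on the same side of it as the center of $B_{ij}(\tau_1)$. That half of the open diametral disc is interior to $B_{ij}(\tau_1)$, a contradiction. □

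## 3 Necklaces: Two Regimes of a Frontier

**Definition 1** (Necklace)**.** A *necklace* of length $m$ consists of distinct points $p_1,\dots,p_m$, each interior to an edge of $\Gamma$, and discs $B_1,\dots,B_{m-1}$. The disc $B_r$ is tangent to $\Gamma$ at $p_r$ and $p_{r+1}$ and contains no other $p_i$. It may cross $\Gamma$ elsewhere. The *necklace number* $\lambda(\Gamma)$ is the supremum of the lengths of necklaces.

Two discs tangent at the same point from the same side are nested. The discs of a necklace therefore alternate between the upper and lower sides. A straight frontier has $\lambda=1$, and a convex one has $\lambda\le2$.

**Theorem 1** (Dichotomy)**.** *Let $\Gamma$ be a frontier with $s$ edges and necklace number $\lambda$.*

*(i) If $\lambda<\infty$, then $\mathrm{Select}(\Gamma)$ is solvable in polynomial time, with $N\cdot M^{O(s^4\lambda)}$ arithmetic operations.*

*(ii) If $\lambda=\infty$, then $\mathrm{Select}(\Gamma)$ is strongly NP-complete and W[1]-hard in $k$, even with uniform weights and no spacing constraints. It is solvable with $N\cdot M^{O(\sqrt k)}$ operations. A running time of $f(k)\cdot(\text{input size})^{o(\sqrt k)}$ would solve $g$-Clique on $\nu$ vertices in time $f'(g)\,\nu^{o(g)}$.*

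**Proposition 1** (Easy frontiers)**.** *The necklace number is finite in each of the following cases.*

*(a) The vertices are rational and all ratios of edge lengths are rational.*

*(b) There is at most one inflection, meaning that the turning direction changes at most once along $\Gamma$. In this case $\lambda<2s$.*

*Proof.* (a) Each crossing point $O$ is rational. Its distance from a vertex of $e_i$ is therefore a rational multiple of $|e_i|$, and likewise for $e_j$. Thus all the $\kappa_{ij}$ lie in $\ell\mathbb Z$ for some $\ell>0$. A necklace starting at position $z$ stays in $\pm z+\ell\mathbb Z$, which has boundedly many points on $\Gamma$.

(b) Suppose that the slopes first increase and then decrease; the other case is symmetric. By Lemma 1(a), a lower disc at a point of the increasing part has its other contact on an edge of smaller slope. So does an upper disc at a point of the decreasing part. Each of $p_2,\dots,p_{m-1}$ has one disc of each kind, so the slopes along a necklace have no interior local minimum. Adjacent slopes differ. Hence the slopes strictly rise and then strictly fall, and $m<2s$. □

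**Theorem 2** (A hard frontier)**.** *There is a frontier with eight edges and vertices in $\mathbb Q(\sqrt2)^2$, convex except at one vertex, with $\lambda=\infty$. Its edge directions can be confined to an arbitrarily small angle.*

The construction is in Appendix D. By Proposition 1(b), its two inflections are the fewest possible.

**Corollary 1** (Both regimes are dense)**.** *Every frontier is a Hausdorff limit of frontiers on which selection is polynomial, and also of frontiers on which it is NP-complete.*

*Proof.* For the first claim, approximate the first vertex by a rational point, the directions by rational unit vectors, and the lengths by rationals. For the second, replace a short piece of one edge by a similar copy of a sufficiently flat chain from Theorem 2. Necklaces of the copy are necklaces of the whole frontier. □

## 4 FROM NECKLACES TO COMPLEXITY

Add three rational *guards* whose triangle contains $\Gamma$ in its interior. Place them outside every disc whose diameter joins two candidates, and farther from each request than any candidate. A *triangulation of $\mathcal D$* means any Delaunay triangulation of $\mathcal D$ together with the guards. We do not assume general position.

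**Theorem 3** (Short necklaces force small treewidth)**.** *If $\lambda<\infty$, every triangulation of every dictionary has treewidth $O(s^4\lambda)$.*

**Theorem 4** (Exact optimization of the true loss)**.** *Given a bound $w$ on the treewidth of the triangulations of all feasible dictionaries, Problem 1 can be solved with $N\cdot M^{O(w)}$ operations.*

**Theorem 5** (Long necklaces encode Clique)**.** *If $\lambda=\infty$, there is a polynomial-time reduction from $g$-Clique to $\mathrm{Select}(\Gamma)$ with $k=g^2$. It uses uniform weights, no spacing constraints, and polynomially bounded numerators and denominators.*

These three theorems imply Theorem 1, because a planar graph on $k+3$ vertices has treewidth $O(\sqrt k)$. They are proved in Appendices A, B and C.

## 5 Conclusion

The complexity of exact selection on a polygonal frontier is decided by the orbits of finitely many reflections. Bounded orbits give Delaunay triangulations of bounded width, while unbounded orbits allow a grid to be laid out along the curve. No bound on the distance from a straight line separates the two cases.

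The hardness concerns exact optimization, and we have not tried to minimize the exponent $s^4\lambda$. We do not know whether finiteness of $\lambda$ is decidable, or whether $\lambda$ can be infinite when all vertices are rational.

## References

[1] Anonymous, "Rate–distortion dictionaries for reconstruction and generation," under review at ICLR 2027.

[2] H. Wang and J. Zhang, "Line-constrained $k$-median, $k$-means, and $k$-center problems in the plane," in *Proc. ISAAC*, 2014.

[3] B. Bhattacharya, S. Das, Y. Higashikawa, T. Kameda, and N. Katoh, "Geometric $k$-center problems with centers constrained to two lines," arXiv:1512.07533.

[4] N. Dupin, F. Nielsen, and E.-G. Talbi, "Planar $p$-center problems are solvable in polynomial time when clustering a Pareto front," arXiv:1908.09648.

[5] V. R. Singireddy, M. Basappa, and N. R. Aravind, "Line-constrained $k$-semi-obnoxious facility location," arXiv:2307.03488.

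[6] A. Tkachenko and H. Wang, "Dominating set, independent set, discrete $k$-center, dispersion, and related problems for planar points in convex position," arXiv:2501.00207.

[7] M. Mahajan, P. Nimbhorkar, and K. Varadarajan, "The planar $k$-means problem is NP-hard," *Theor. Comput. Sci.*, vol. 442, pp. 13–21, 2012.

[8] V. Cohen-Addad, A. de Mesmay, E. Rotenberg, and A. Roytman, "The bane of low-dimensionality clustering," in *Proc. SODA*, 2018.

[9] D. Marx and M. Pilipczuk, "Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams," arXiv:1504.05476.

[10] T. Bai, F. Fomin, and X. Xu, "Exact Euclidean $k$-means: Faster in the plane, hard beyond it," arXiv:2612.26377.

[11] D. Q. Naiman and H. P. Wynn, "Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics," *Ann. Statist.*, vol. 20, 1992.

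[12] H. Edelsbrunner, "The union of balls and its dual shape," *Discrete Comput. Geom.*, vol. 13, 1995.

[13] M. Cygan *et al.*, *Parameterized Algorithms*. Springer, 2015, ch. 14.

[14] H. Pottmann and M. Peternell, "Applications of Laguerre geometry in CAGD," *Comput. Aided Geom. Design*, vol. 15, 1998.

[15] D. Ivanov and S. Tabachnikov, "The six circles theorem revisited," arXiv:1312.5260.

[16] V. Bouchitté, F. Mazoit, and I. Todinca, "Chordal embeddings of planar graphs," *Discrete Math.*, vol. 273, 2003.

[17] M. Waldschmidt, *Diophantine Approximation on Linear Algebraic Groups*. Springer, 2000, ch. 3.

## A Short Necklaces Force Small Treewidth

We build a height function on $\Gamma$ that agrees at the two contacts of suitable empty discs, and then sweep through its levels. The first lemma turns Delaunay edges into tangent discs.

**Lemma 2** (Shrinking to tangency)**.** *If two lines meet a disc $B$ in disjoint chords $K$ and $K'$, possibly single points, then some disc contained in $B$ is tangent to both lines.*

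*Proof.* We exhibit a continuous family of discs in $B$, tangent to the first line, that starts at a point of $K$ and eventually meets $K'$. The first member to meet the second line is then tangent to it.

If $K$ is a point, scale $B$ about that point. Otherwise, move a point $y$ along $\partial B$ from an endpoint of $K$ to a point of $K'$, staying on that side of $K$. For each $y$, shrink $B$ about $y$ until it is tangent to the first line. □

*Proof of Theorem 3.* Fix $\mathcal D$ and write $J_{ij}=J_{ij}(\mathcal D)$.

*Step 1: shadows.* The union $Z_{ij}$ of the discs $B_{ij}(\tau)$ with $\tau\in J_{ij}$ is convex by Lemma 1. Its interior is the union of the open discs, so it contains no atom. For $l\notin\{i,j\}$, call the interval $Z_{ij}\cap e_l$ a *shadow*. If an atom were strictly inside a shadow, that shadow would be a segment of $\partial Z_{ij}$. This is impossible, since such segments lie in $e_i\cup e_j$.

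Let $X$ be the union of the $O(s^3)$ shadows and the vertices of $\Gamma$, including its two ends.

*Step 2: links.* Two points of $\Gamma\setminus X$ are *linked* if they are the contacts of some $B_{ij}(\tau)$ with $\tau\in J_{ij}$. Such a disc meets $\Gamma\setminus X$ only at its contacts. Discs on the same side of a point are nested, so each point has at most one upper link and one lower link. Every simple path of links is a necklace. Hence each connected component of the link relation has at most $\lambda$ points.

*Step 3: an invariant height.* For each pair $i<j$, the parameters of links are obtained from $J_{ij}$ by deleting $O(s^2)$ intervals. The links therefore consist of $O(s^4)$ isometries $I\to I'$ between intervals of $\Gamma$. Let $C$ contain the vertices, the endpoints of all these intervals, and every point connected to one of these by links. Then $|C|=O(s^4\lambda)$.

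Let $h(\xi)$ be the arc-length distance from $\xi$ to $C$. The endpoints of $I$ and $I'$ belong to $C$, and the isometry carries $C\cap\overline I$ onto $C\cap\overline{I'}$. Thus linked points have the same height. Each height is attained at no more than $2|C|$ points.

*Step 4: adjacent atoms share a height.* For an atom $p$, let $\Gamma_p$ be the closed arc from the preceding atom to the following one. Use an end of $\Gamma$ if there is no such atom. Call $p$ *exceptional* if $\Gamma_p$ meets $X$. By Step 1, each shadow or vertex meets at most four of these arcs, so there are $O(s^3)$ exceptional atoms.

Let $p,p'$ be non-exceptional atoms adjacent in the triangulation. Some disc $B$ has both on its boundary and no atom in its interior. If $p$ and $p'$ lie on the same edge of $\Gamma$, they are consecutive, and $\Gamma_p$ meets $\Gamma_{p'}$.

Otherwise, $\Gamma_p$ and $\Gamma_{p'}$ are segments interior to different edges, and their ends are atoms. The chords that the lines of these edges cut from $B$ cannot extend past an atom. So they lie in $\Gamma_p$ and $\Gamma_{p'}$, and are disjoint. Lemma 2 now gives a link between a point of $\Gamma_p$ and a point of $\Gamma_{p'}$.

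In both cases the intervals $h(\Gamma_p)$ and $h(\Gamma_{p'})$ intersect.

*Step 5: the sweep.* For each $y\ge0$, form a bag containing the guards, the exceptional atoms, and all atoms $p$ with $y\in h(\Gamma_p)$. By Step 4 these bags give a path decomposition. A point of $\Gamma$ lies in at most three arcs $\Gamma_p$, so each bag has at most $6|C|+O(s^3)$ elements. □

## B Exact Dynamic Programming over Triangulations

For a vertex, edge or triangle $\sigma$, put $\omega(\sigma)=\sum_n w_n\max_{P}|Q_n-P|^2$, where $P$ ranges over the corners of $\sigma$. Part (a) below is a form of the identity in [11, 12].

**Lemma 3** (Loss and spacing are local)**.** *In any triangulation of $\mathcal D$:*

*(a) $L_{\rm true}(\mathcal D)=\sum_\sigma(-1)^{\dim\sigma}\omega(\sigma)$.*

*(b) Consecutive atoms are adjacent. Two adjacent atoms are consecutive if and only if neither triangle on their edge has an atom between them as its third corner.*

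*Proof.* (a) Fix a request $Q$ and put $f(P)=|Q-P|^2$. The piecewise linear interpolant of $f$ on a Delaunay triangulation is convex. Its sublevel set at height $y$ deformation retracts onto the subcomplex spanned by the vertices with $f\le y$. That subcomplex therefore has Euler characteristic one unless it is empty. Subtracting from the Euler characteristic of the whole triangulation gives

$$\sum_\sigma(-1)^{\dim\sigma}\,\mathbf 1[\max\nolimits_\sigma f>y]=\mathbf 1[f>y\text{ at every vertex}].$$

Integrate over $y\ge0$ and sum over the weighted requests. No guard is ever nearest.

(b) By (O), the diametral disc of two consecutive atoms contains no other vertex, so they are adjacent. Now suppose that an atom $p$ lies between two adjacent atoms. Their edge subtends an obtuse angle at $p$. By the Delaunay property, it subtends at least that angle at the third corner of the triangle on the side of $p$. That corner is in the open diametral disc, so it is an atom between the two. The converse is immediate. □

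*Proof of Theorem 4.* We may assume that $1\le w\le M$.

*Patches.* A *patch* is a multiset of nondegenerate counterclockwise triangles, with corners among $P_1,\dots,P_{M-2}$ and the guards, in which some sides are glued in pairs. A side may be glued only to its reverse. Neither triangle's third corner may lie in the other's open circumdisc.

A glued edge is a *step* if its ends are candidates and neither third corner is a candidate between them. Steps must satisfy the spacing bounds. The cost of a patch is

$$\sum_{\text{triangles}}\omega(\sigma)-\sum_{\text{glued edges}}\omega(\sigma)+\sum_{\text{steps}}\omega(\text{later end}).$$

A patch is *complete* if it meets three conditions:

- It has $2k+1$ triangles.
- Its unglued sides are exactly the three counterclockwise sides of the guard triangle.
- Its first and last candidates satisfy the spacing bounds to $P_0$ and $P_{M-1}$, respectively.

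In a complete patch, the boundaries of the triangles sum to the boundary of the guard triangle. By winding numbers, the triangles cover almost every point inside it exactly once, and nothing outside. Glued sides are shared in full, so they form a triangulation. It is locally Delaunay, hence Delaunay, and Euler's formula gives it $k$ interior vertices.

By Lemma 3(b), complete patches are exactly the triangulations of feasible dictionaries. By Lemma 3(a), the loss equals the cost plus $\omega(\text{first atom})$ plus a constant contributed by the guard vertices and sides.

*The recurrence.* The *signature* of a patch records its number of triangles, its first and last candidates, and each unglued side together with its third corner. Suppose that two patches are merged by gluing some, or none, of their free sides. The legality of the merge, the added cost and the new signature depend only on the two signatures and the gluing.

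Set $W=3w+9$. Starting from single triangles and proceeding by size, try all merges. Keep a cheapest patch found for each signature with at most $W$ unglued sides. There are $M^{O(W)}$ signatures and gluings, and each value of $\omega$ costs $O(N)$ operations. Return the complete patch of least loss.

*Optimality.* It remains to assemble an optimal triangulation without exceeding $W$ unglued sides. The treewidths of a planar graph and its dual differ by at most one [16]. So the adjacency graph of the triangles has a rooted binary tree decomposition with bags of size at most $w+2$.

Assign each triangle to the highest bag containing it. At each node, merge the children's patches and then add the assigned triangles one at a time, always gluing all shared sides. Any missing neighbor of an assembled triangle lies in the current bag. Thus at most $3(w+2)+3=W$ sides are unglued. By induction, at every stage the table holds a patch with the same signature and no greater cost. □

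## C Long Necklaces Encode Clique

Constants in this appendix may depend on $\Gamma$. We first compute a long necklace, then prove hardness for an idealized problem on rows, and finally place the rows along the necklace.

### C.1 Computing a Well-Separated Necklace

The *clearance* of a necklace is the smallest distance between two of its points, between one of its points and a vertex of $\Gamma$, or between one of its discs and a necklace point that the disc does not touch.

**Lemma 4** (Effective necklaces)**.** *If $\lambda=\infty$, a necklace of any length $m\ge2$ with clearance at least $m^{-O(1)}$ can be computed in time $m^{O(1)}$.*

*Proof.* Identify points of $\Gamma$ with their arc-length positions. Let $\Omega$ be the set of integer combinations of the $\kappa_{ij}$ with coefficients in $[-m,m]$. It has $m^{O(1)}$ elements. If a necklace starts at $z$, its $r$th point is $(-1)^{r-1}z+\omega_r$, where $\omega_r\in\Omega$ depends only on the edges visited. The center and radius of each disc are affine functions of either contact.

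Call an algebraic number *tame* if it has degree $O(1)$ and multiplicative height $m^{O(1)}$. A bounded number of field operations and square roots preserves tameness. By Liouville's inequality, a nonzero tame number has absolute value at least $m^{-O(1)}$ [17]. The elements of $\Omega$ are tame.

Fix the edge sequence of some necklace of length $m$. The starting points $z$ that give a necklace with this sequence form a nonempty bounded open set. It is defined by strict inequalities of degree at most two in $z$. Each involves at most two of the $\omega_r$, so its coefficients and roots are tame. The set thus contains an interval of length at least $m^{-O(1)}$, and hence a multiple of $m^{-c}$ for a fixed integer $c$. For any necklace starting at such a multiple, the distances defining the clearance are tame and nonzero.

To find one, consider such a necklace. Let $J'_{ij}$ be the smallest interval containing the parameters of its discs between $e_i$ and $e_j$. By Lemma 1(b), no disc $B_{ij}(\tau)$ with $\tau\in J'_{ij}$ has a necklace point in its interior. Among all these discs, $B_r$ is therefore the largest that has contact $p_r$ and lies on the required side: a larger one would have $p_{r+1}$ in its interior.

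The necklace is thus determined by $z$, the side of $B_1$, and the $O(1)$ intervals $J'_{ij}$. Each endpoint of an interval is determined by a contact in $\pm z+\Omega$. Try all $m^{O(1)}$ possibilities, generate each sequence, and test Definition 1 by exact arithmetic. □

### C.2 A Hard Problem on Rows

In the *row problem*, a site is a pair of integers $(r,\xi)$, where $1\le r\le m$ is its row. A client is an integer tuple $(r,t,c,c')$ with $r<m$. It pays

$$(\xi-t)^2+c\ \text{ at }(r,\xi),\qquad(\xi-t)^2+c'\ \text{ at }(r+1,\xi),$$

and $\infty$ on other rows. We call $t$ its position and $c,c'$ its offsets. Clients may be repeated. The cost of a set of sites is the sum of the clients' cheapest payments.

**Lemma 5** (Hardness on rows)**.** *From an instance of $g$-Clique with $g\ge2$, one can compute in polynomial time a row instance and an integer $T$, all of polynomial magnitude, such that some $g^2$ sites cost at most $T$ if and only if the clique exists.*

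*Proof. Step 1: the grid.* We use the standard encoding by Grid Tiling [13]. Cell $(x,y)$ of a $g\times g$ grid must hold an ordered pair of graph vertices, equal if $x=y$ and adjacent otherwise. Neighboring cells with the same $x$ must agree on the first vertex, and those with the same $y$ on the second. Number the pairs $0,\dots,n-1$, and express all these requirements as forbidden pairs of values on grid edges. An assignment avoiding them exists exactly when the clique does.

Give the cell $v=(x,y)$ the row $r=x+y-1$, the column $j=x-y+g$, and the center $\pi_v=2j^2$. Neighboring cells differ by one in both row and column. Columns within a row have equal parity. Encode a value $u$ by $\sigma=u$ in odd rows and by $\sigma=nu$ in even rows. On each grid edge, the sum $\sigma+\sigma'$ then determines both values.

The *block* of $v$ consists of the sites $(r,L\pi_v+\sigma)$, where $L$ is a large even integer chosen at the end. Until Step 4, assume that exactly one site is chosen from each block.

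*Step 2: clients for a grid edge.* Let neighbors $v,v'$ have columns $j-1,j$ and codes $\sigma,\sigma'$. Put $d=\pi_{v'}-\pi_v=4j-2$. We use clients on these two rows, at position $Lt$ with

$$t=\pi_{v'}-d/2\quad\text{(type 1)},\qquad t=\pi_{v'}+1\quad\text{(type 2)}.$$

Both values of $t$ exceed $\pi_v$ and lie strictly between $2j^2-4j+4$ and $2j^2+2$. These bounds are the midpoints of the centers of columns $j-2,j$ and of columns $j-1,j+1$. So for large $L$, the clients are served from block $v$ or block $v'$.

For an integer $z$, choose the offsets so that the two payments are

$$2L(\pi_v-t)\sigma+\sigma^2\qquad\text{and}\qquad2L(\pi_{v'}-t)\sigma'+\sigma'^2-Lqz,$$

with $q=d$ for type 1 and $q=2$ for type 2. Up to an error in $[0,n^4]$, the cheaper payment is $L$ times

$$\begin{aligned}
\text{type 1:}\quad&d(\sigma'-z)-d\,(\sigma+\sigma'-z)_+,\\
\text{type 2:}\quad&-2(\sigma'+z)-2\,\big((d+1)\sigma-\sigma'-z\big)_+ .
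\end{aligned}$$

Let $F(y)=y^2-\mathbf 1[y\text{ is the sum of the codes of a forbidden pair}]$. Its second difference $\Delta^2F(z)=F(z+1)-2F(z)+F(z-1)$ lies in $\{0,\dots,4\}$. For each integer $|z|\le(d+2)n^2$, create $(d+1)\Delta^2F(z)$ clients of type 1 and $d$ clients of type 2.

On the integers in this range, $\sum_z\Delta^2F(z)(y-z)_+$ equals $F(y)$ and $\sum_z2(y-z)_+$ equals $y^2$, up to affine functions. Up to integer affine terms, the displayed expressions therefore sum to

$$\begin{aligned}
&-d(d+1)F(\sigma+\sigma')-d\big((d+1)\sigma-\sigma'\big)^2\\
&\qquad=d(d+1)\,\mathbf 1[\text{forbidden}]-d(d+1)(d+2)\sigma^2-d(d+2)\sigma'^2 .
\end{aligned}$$

The products $\sigma\sigma'$ from the two types have cancelled. Summing over the grid edges gives the cost

$$L\Big(V-\sum_v(a_v\sigma_v^2+b_v\sigma_v)+\text{const}\Big)+E,\qquad0\le E\le K.$$

Here $V$ is a nonnegative integer that vanishes exactly when no pair is forbidden. The integers $a_v\ge1$, $b_v$ and $K$ are polynomially bounded and independent of $L$.

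*Step 3: pins.* For each $v$, add $La_v$ clients called pins. Put $L/2$ of them at position $L\pi_v-b_v$ and the rest at $L\pi_v$. Their offset is $0$ on the row of $v$ and $L^2$ on one adjacent row. For large $L$ they use block $v$, and together they pay $L(a_v\sigma_v^2+b_v\sigma_v+b_v^2/2)$.

The total cost is now $T_0+LV+E$, for a computable integer $T_0$ with $|T_0|\le L\cdot\mathrm{poly}(n,g)$. Put $T=T_0+K$. If $L>K$, the cost is at most $T$ exactly when $V=0$.

*Step 4: other selections.* Any other set of $g^2$ sites misses a block. Each pin of that block pays at least $L^2$, for a total of at least $L^3$. All other clients together pay at least $-L^2\cdot\mathrm{poly}(n,g)$. A sufficiently large polynomial $L$ makes the sum exceed $T$ and meets the earlier requirements. □

### C.3 Placing the Rows on the Frontier

*Proof of Theorem 5.* Take the instance of Lemma 5, which has $m=2g-1$ rows. Take a necklace of length $m$ from Lemma 4, with clearance $\gamma$. Let $H\ge2$ be a polynomial bound on $1/\gamma$, on the size of the row instance, and on all its integers, including $T$.

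Let $u_r$ be $(-1)^r$ times the forward unit tangent at $p_r$. By the proof of Lemma 1(a), the reflection exchanging $p_r$ and $p_{r+1}$ exchanges $u_r$ and $u_{r+1}$. For a small $\varepsilon>0$, map the site $(r,\xi)$ to the candidate $p_r+\varepsilon\xi u_r$.

Let $B_r$ have center $o_r$ and radius $\rho_r$. These are bounded in terms of $\Gamma$, by Lemma 1(a). Define

$$\varphi_r(P)=|P-o_r|^2-\rho_r^2,\qquad\chi_r(P)=\frac{\langle P-p_r,\ p_{r+1}-p_r\rangle}{|p_{r+1}-p_r|^2}.$$

Let $\psi_r$ be the affine function that vanishes at $p_r$ and $p_{r+1}$ and has derivative one along $u_r$. By symmetry it also has derivative one along $u_{r+1}$. Its gradient has norm $2\rho_r/|p_{r+1}-p_r|=O(H)$.

To the client $(r,t,c,c')$ associate the function

$$f=\varphi_r-2\varepsilon t\,\psi_r+\varepsilon^2\big(t^2+c+(c'-c)\chi_r\big).$$

It has the form $f(P)=|P-Q|^2+\text{const}$, and we take $Q$ as the request.

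On rows $r$ and $r+1$ we have exactly $\varphi_r=\varepsilon^2\xi^2$ and $\psi_r=\varepsilon\xi$. Also, $\chi_r$ is within $\varepsilon H^2$ of $0$ on row $r$ and of $1$ on row $r+1$. So on these rows, $f/\varepsilon^2$ is within $\varepsilon H^{O(1)}$ of the client's payment. On every other row, $f\ge\gamma^2-\varepsilon H^{O(1)}$.

Take $\varepsilon=H^{-c_0}$ for a large constant $c_0$. The candidates are then distinct points of $\Gamma$. For any selection, $\varepsilon^{-2}\sum\min f$ is within $1/8$ of its row cost if that cost is finite, and exceeds $T+1$ otherwise. Row costs are integers, so the threshold $\varepsilon^2(T+\frac12)$ separates the two answers with margin at least $3\varepsilon^2/8$.

Subtract the constants in the functions $f$ and use weights $1/N$. Because the margin is inverse polynomial, we may round the requests, the threshold and the candidates' distortions to a polynomial common denominator, keeping the candidates on $\Gamma$. Finally, add $P_0$ and $P_{M-1}$ near the ends of $\Gamma$, and take $\delta_{\min}=0$ and $\delta_{\max}\ge\operatorname{diam}\Gamma$. □

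## D An Eight-Edge Frontier with an Infinite Necklace

We prove Theorem 2. We build a nearly horizontal chain in coordinates $(x,y)$. A final clockwise rotation by $\arctan(3/4)$, which has a rational matrix, turns it into a frontier.

### D.1 Coordinates for Lines and Discs

For $|t|<1$, let $\Lambda(t,p)$ be the line $2tx-(1-t^2)y=p$. Its inclination is $2\arctan t$, and $\zeta=x+ty$ is an arc-length coordinate on it. Represent the disc with center $(u,v)$ and signed radius $\rho$ by the polynomial

$$G(t)=(\rho+v)t^2+2ut+(\rho-v).$$

The center lies at signed distance $\rho+(p-G(t))/(1+t^2)$ above $\Lambda(t,p)$. This gives three facts.

- **(F1)** If $G(t)=p$, the disc is tangent to the line at $\zeta=\frac12\frac{dG}{dt}(t)$. It lies above the line if $\rho>0$ and below it if $\rho<0$.
- **(F2)** If $\rho>0$ and $G(t)<p$, the disc lies strictly above the line.
- **(F3)** Let $t\ne t^*$. Distinct points $\zeta$ on $\Lambda(t,p)$ and $\zeta^*$ on $\Lambda(t^*,p^*)$ are the contacts of one disc if $\zeta+\zeta^*=(p-p^*)/(t-t^*)$.

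The condition in (F3) says that a quadratic with the values and derivatives required by (F1) exists.

### D.2 The Eight Lines

Fix a rational $0<c\le1/10$, and put $t_i=ic/5$ for $i=1,\dots,4$. For a small rational $\eta>0$, set

$$a=\eta,\qquad b=\sqrt2\,\eta,\qquad G(t)=t^2-2ct,\qquad\widetilde G(t)=G(t)+\frac{2b\,(t-t_1)(t-t_3)}{t_3-t_1}.$$

**The left half.** Let $A_i=\Lambda(t_i,p_i)$, where $p_i=G(t_i)$ for $i\le3$ and $p_4=\widetilde G(t_4)$. Then

$$G(t_i)\le p_i\quad\text{and}\quad\widetilde G(t_i)\le p_i\qquad\text{for all }i.\tag{1}$$

Write $(i,z)$ for the point of $A_i$ at signed distance $z$ to the right of the contact of its defining disc.

**The right half.** Repeat this construction with the same $b$ and $c$, using parameters $t_i'$ near $t_i$. Then reflect the lines and their coordinates in the $y$-axis. Call the resulting lines $A_i'$ and their coordinates $z'$. The reflection sends $(t,p,\zeta)$ to $(-t,p,-\zeta)$.

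Let the defining polynomials of $A_i$ and of the unreflected $A_i'$ be $\alpha t^2+2ut+w$ and $\alpha't^2+2u't+w'$. By (F3), a disc joins $z$ on $A_i$ to $z'$ on $A_i'$ when

$$(z'-z)(t_i+t_i')=(\alpha-\alpha')t_it_i'+(u+u')(t_i'-t_i)+w'-w .$$

We choose $t_i'$ so that this relation becomes

$$z'=z+a\quad(i=1,3),\qquad z'=z-a\quad(i=2,4).\tag{2}$$

This is a linear equation for $t_i'$, which we solve first for $i\le3$ and then for $i=4$. At $\eta=0$ it reads $-2c(t_i'-t_i)=0$. So for small $\eta$ it has a solution $t_i'=t_i+O(\eta)$ in $\mathbb Q(\sqrt2)$.

**The chain.** Let $\Gamma$ follow $A_1,A_2,A_3,A_4,A_4',A_3',A_2',A_1'$ from $x=-1$ to $x=1$.

At $\eta=0$, the $A_i$ are tangent in order to the disc of radius $\frac12$ centered at $(-c,\frac12)$. Their contacts have abscissas $-c+t_i/(1+t_i^2)<0$, and the right half is the mirror image. Thus the eight *base contacts* are interior to their edges, and the chain turns left except at its middle vertex. Both properties persist for small $\eta$. All inclinations are less than $2\arctan c$ in absolute value.

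### D.3 The Discs Avoid All Other Contacts

We use only points whose coordinates $z$ or $z'$ are $O(\eta)$.

**Lower discs.** At $\eta=0$, the disc joining the base contacts of $A_i$ and $A_i'$ lies below both lines. It touches the two discs of radius $\frac12$ externally, so it misses the other six base contacts. For small $\eta$, a disc given by equation 2 therefore contains none of our points except its own contacts.

**Upper discs.** Put $q_{ij}=(t-t_i)(t-t_j)$. By (F1), the following families pair points of the left half. In each row $\mu=2y/(t_j-t_i)$, where $i<j$ are the two lines involved.

| Disc | Contacts | Range |
|---|---|---|
| $G-\mu q_{12}$ | $(1,y)\leftrightarrow(2,-y)$ | $y>0$ |
| $G-\mu q_{23}$ | $(2,y)\leftrightarrow(3,-y)$ | $y>0$ |
| $\widetilde G-\mu q_{34}$ | $(3,b+y)\leftrightarrow(4,-y)$ | $y>0$ |
| $\widetilde G+\mu q_{14}$ | $(1,-b-y)\leftrightarrow(4,y)$ | $y>0$ |
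| $G+\mu q_{13}$ | $(1,-y)\leftrightarrow(3,y)$ | $0<y<b$ |

In the first four rows, the added term is negative at the two remaining parameters $t_l$. In the last row, the polynomial is below $G$ at $t_2$ and below $\widetilde G$ at $t_4$. By equation 1 and (F2), each disc misses the other two left lines entirely.

Each disc is also within $O(\eta)$ of the left disc of radius $\frac12$, which misses the right base contacts. So it contains none of our points except its own contacts. The same table and conclusions hold on the right half, in the coordinates $z'$.

### D.4 The Irrational Rotation

Start at $(3,-\eta/2)$ and follow upper and lower discs alternately. All coordinates stay in $\eta(\frac12+\mathbb Z[\sqrt2])$. They therefore avoid the endpoints of all the ranges above and below, which lie in $\eta\mathbb Z[\sqrt2]$.

Seen from the left half, the walk alternates two moves. The move $U$ applies the table. The move $V$ crosses to the right by equation 2, applies the table there, and crosses back. Since $0<a<b$, a walk leaving $(3,z)$ with $-a<z<b$ next returns to $A_3$ as follows.

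| Range of $z$ | Moves | Points reached |
|---|---|---|
| $(a,b)$ | $U,V$ | $(1,-z),\ (3,z-2a)$ |
| $(0,a)$ | $U,V,U$ | $(1,-z),\ (2,z),\ (3,-z)$ |
| $(-a,0)$ | $U,V,U$ | $(2,-z),\ (1,z),\ (3,-z)$ |
| $(-a,b-2a)$ | $V,U$ | $(1,-z-2a),\ (3,z+2a)$ |
| $(b-2a,b-a)$ | $V,U,V$ | $(1,-z-2a),\ (4,z+2a-b),\ (3,2b-2a-z)$ |
| $(b-a,b)$ | $V,U,V$ | $(4,b-z),\ (1,z-2b),\ (3,2b-2a-z)$ |

Every return lies in $(-a,b)$ again. Hence the walk continues forever, and all its coordinates are $O(\eta)$, as Appendix D.3 requires.

Record a visit to $(3,z)$ by $\Theta=z+a$ if the next move is $U$, and by $\Theta=-(z+a)$ if it is $V$. In all six rows, the return map is

$$\Theta\longmapsto\Theta-2a\pmod{2(a+b)}.$$

Its rotation number is $-a/(a+b)=1-\sqrt2$, which is irrational, so the walk is not periodic. Each visited point has exactly one upper partner and one lower partner, so a walk that repeated a point would be periodic. The points are therefore distinct. By Appendix D.3, every initial part of the walk is a necklace, and $\lambda(\Gamma)=\infty$. □
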